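# A Short Proof of the Quality Bound for Sampling Based Regret Minimization in Uncertain Markov Decision Processes (MDPs)

Claude

*Autonomous unpublished manuscript*

## Abstract

When an MDP is known only through samples of its transition and reward functions, a natural goal is a policy whose largest regret over the samples is small. Ahmed, Varakantham, Lowalekar, Adulyasak, and Jaillet (2017) search for a randomized policy of this kind with an approximate Mixed Integer Linear Program (MILP), and they bound its error. Their proof locates the worst interpolation error by calculus, estimates it, and then tracks errors backwards through the horizon. We replace these steps by one identity. If the interpolation weights are read as probabilities, the MILP constraints are the exact value equations for a reward shifted by variances. The bound then follows from $p(1-p)\le 1/4$, with the same constant and a weaker assumption on the break points. Finally, we use the identity to show that the constant cannot be lowered, and that the dependence on the number of actions can be removed by sharing break points.

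## 1. Introduction

The parameters of an MDP are usually estimates, so a planner may have to commit to one policy for several plausible models. The *minimax* regret criterion judges that policy by its largest loss against a planner who knows the true model. Regan and Boutilier (2009) and Xu and Mannor (2009) studied this criterion for uncertain rewards. Ahmed et al. (2013, 2017) allowed uncertain transitions as well, by working with a finite set of sampled models.

For randomized policies, the resulting optimization problem contains products of continuous variables. Ahmed et al. write each product as a difference of two squares and interpolate the squares linearly. Their main guarantee is that the values and the regret reported by this MILP differ from the true ones by at most

$$\frac{|\mathcal A|\cdot\epsilon\cdot(1-\gamma^{H-1})}{4\cdot(1-\gamma)},$$

where $\mathcal A$ is the action set, $H$ is the horizon, $\gamma$ is the discount factor and $\epsilon$ measures the spacing of the break points. This is Proposition 4 and Corollary 1 of the 2017 paper, which rest on its Propositions 2 and 3.

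This paper contributes the following:

- A short, self-contained proof of the guarantee, which computes the error exactly and estimates it only at the end.
- Two examples, which show how the exponent $H-1$ must be read and that the constant is best possible.
- A bound independent of $|\mathcal A|$ when the two squares use the same break points.

Sections 2 and 3 fix the notation. Section 4 states the MILP and proves the guarantee. Section 5 contains the examples and the additional bound, none of which is needed for the proof. We discuss related work in Section 6 and conclude in Section 7.

## 2. Background: Markov Decision Processes (MDPs)

We consider finite sets $\mathcal S$ of states and $\mathcal A$ of actions, time steps $t=0,\dots,H-1$, a starting distribution $\alpha$ and a discount factor $\gamma\in[0,1]$. Taking action $a$ in state $s$ at time $t$ earns $R^t(s,a)$ and leads to $s'$ with probability $T^t(s,a,s')$. A policy $\pi$ takes this action with probability $\pi^t(s,a)$.

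The value of $\pi$ is defined by $v^H=0$ and

$$v^t(s)=\sum_a\pi^t(s,a)\Big[R^t(s,a)+\gamma\sum_{s'}T^t(s,a,s')\,v^{t+1}(s')\Big].\tag{1}$$

Expanding Equation (1) gives the usual description of the value as an expected total reward (Puterman, 1994):

$$v^0(s)=\mathbb E_s\sum_{t<H}\gamma^tR^t(s_t,a_t).\tag{2}$$

Here $\mathbb E_s$ averages over the trajectories that $\pi$ and $T$ generate from $s_0=s$. Their distribution does not depend on $R$.

## 3. Uncertain MDP

An uncertain MDP is given by finitely many samples $\xi_q=\langle T_q,R_q\rangle$, each of which specifies transitions and rewards for the whole horizon. No independence across states or time steps is assumed. We write $v_q^t(s)$ for the value of $\pi$ in sample $q$, and $v_q^*$ for the optimal expected value of that sample from $\alpha$.

**Definition 1** *The maximum regret of $\pi$ is*

$$reg(\pi)=\max_q\Big[v_q^*-\sum_s\alpha(s)\,v_q^0(s)\Big].\tag{3}$$

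## 4. Regret Minimizing Solution

### 4.1 Mixed Integer Linear Program

We restate the program of Ahmed et al. (2017, Section 5.1). Its variables are a policy $\pi$, approximate state values $\hat v_q^t(s)$ with $\hat v_q^H=0$, approximate action values $\hat Q_q^t(s,a)$, and interpolation weights.

Interpolation is applied at the time steps $t<K$. At the last time step, the action value is the constant $R_q^{H-1}(s,a)$, so its product with $\pi$ is already linear and one can take $K=H-1$. We also allow $K=H$, where the last time step is interpolated too.

Each tuple $(q,t,s,a)$ with $t<K$ has two finite increasing lists of break points, $(b_w)$ and $(c_w)$, with weight vectors $(\lambda_w)$ and $(\mu_w)$. We omit the tuple from their notation. Each weight vector is nonnegative, sums to one, and is supported on one break point or on two adjacent ones (the SOS2 condition). The remaining constraints are, for all $q,s,a$:

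$$\hat Q_q^t(s,a)=R_q^t(s,a)+\gamma\sum_{s'}T_q^t(s,a,s')\,\hat v_q^{t+1}(s'),\qquad t<H,\tag{4}$$

$$\sum_w\lambda_wb_w=\frac{\hat Q_q^t(s,a)+\pi^t(s,a)}2,\quad \sum_w\mu_wc_w=\frac{\hat Q_q^t(s,a)-\pi^t(s,a)}2,\qquad t<K,\tag{5}$$

$$\hat v_q^t(s)=\sum_a\Big[\sum_w\lambda_wb_w^2-\sum_w\mu_wc_w^2\Big],\qquad t<K,\tag{6}$$

$$\hat v_q^t(s)=\sum_a\pi^t(s,a)\,\hat Q_q^t(s,a),\qquad K\le t<H.\tag{7}$$

The program minimizes $\widehat{reg}(\pi)$, which is Equation (3) with $\hat v$ in place of $v$.

Our only assumption is that adjacent break points are at most $\sqrt\epsilon$ apart. Ahmed et al. use positive break points whose squares are $\epsilon$ apart. These satisfy the assumption, because adjacent points $0<u<u'$ then have

$$(u'-u)^2\le(u'-u)(u'+u)=\epsilon.$$

Our assumption also admits negative break points, which Equation (5) requires whenever $\hat Q_q^t(s,a)<\pi^t(s,a)$.

### 4.2 Approximation Error

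We first bound the error in the values (Proposition 1), and then the error in the regret (Corollary 1). Intuitively, the MILP uses the mean of a square where it should use the square of a mean, and the difference acts as an extra reward. Let

$$\Delta_K=\frac{|\mathcal A|\cdot\epsilon}4\sum_{t<K}\gamma^t .$$

For $\gamma<1$, the quantity $\Delta_{H-1}$ is exactly the bound of Ahmed et al. displayed in Section 1.

**Proposition 1** *If adjacent break points are at most $\sqrt\epsilon$ apart, then every feasible solution of the MILP satisfies*

$$|\hat v_q^0(s)-v_q^0(s)|\le\Delta_K\qquad\forall q,s.$$

**Proof.** Fix $q$. For each $(t,s,a)$ with $t<K$, let the random variable $X$ equal $b_w$ with probability $\lambda_w$, and let $Y$ equal $c_w$ with probability $\mu_w$. By Equation (5), $(\mathrm EX)^2-(\mathrm EY)^2=\pi^t(s,a)\,\hat Q_q^t(s,a)$. The bracket in Equation (6) is $\mathrm E[X^2]-\mathrm E[Y^2]$, so that equation reads

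$$\hat v_q^t(s)=e^t(s)+\sum_a\pi^t(s,a)\,\hat Q_q^t(s,a),\quad\text{where}\quad e^t(s)=\sum_a\big(\operatorname{Var}X-\operatorname{Var}Y\big).$$

Equation (7) has the same form with $e^t(s)=0$. By Equation (4) and $\sum_a\pi^t(s,a)=1$, this is Equation (1) for the reward $R_q^t(s,a)+e^t(s)$. Applying Equation (2) to both rewards and subtracting, we get

$$\hat v_q^0(s)-v_q^0(s)=\mathbb E_s\sum_{t<K}\gamma^te^t(s_t).\tag{8}$$

A variable that takes adjacent break points $u,u'$ with probabilities $p,1-p$ has variance $p(1-p)(u'-u)^2\in[0,\epsilon/4]$. Hence $|e^t(s)|\le|\mathcal A|\,\epsilon/4$, and Equation (8) gives the claim. ■

**Corollary 1** *Under the same assumption, every feasible solution satisfies $|\widehat{reg}(\pi)-reg(\pi)|\le\Delta_K$.*

**Proof.** Replacing $v$ by $\hat v$ changes each bracket in Equation (3) by at most $\Delta_K$, and hence changes their maximum by at most $\Delta_K$. ■

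## 5. Consequences of the Error Identity

### 5.1 Tightness

The constraints printed by Ahmed et al. (2017) range over all time steps, while their bound sums only $H-1$ terms. The first example shows that their bound has to be read with the last time step evaluated exactly, that is, with $K=H-1$. We use the fact that a variable supported on $\{u,u'\}$ with mean $z$ has variance $(z-u)(u'-z)$.

**Example 1** *Take $K=H=1$, one sample, one state, and two actions with reward $2$. The two means in Equation (5) range over $[1,\frac32]$ and $[\frac12,1]$. Use the break points $\sqrt k/2$, for integers $k$, that lie in these ranges, so that $\epsilon=\frac14$. For the uniform policy, Equation (8) gives*

$$\hat v^0-v^0=\tfrac12\Big[\big(\tfrac52-\sqrt6\big)\big(\sqrt7-\tfrac52\big)-\big(\tfrac32-\sqrt2\big)\big(\sqrt3-\tfrac32\big)\Big]\approx-0.0063,$$

*whereas $\Delta_{H-1}=0$.*

The second example shows that $\Delta_K$ cannot be replaced by a smaller multiple of itself. This holds for every horizon and number of actions, even with positive break points whose squares are $\epsilon$ apart.

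**Example 2** *Take one sample, one state, $n$ actions and the uniform policy. Let $L>1$ and $\epsilon=4L(L-1)$. For every action and time step, set $\hat Q=2L+\frac1n$, and for $t<K$ set*

$$b=\Big(L+\tfrac1n,\ \sqrt{(L+\tfrac1n)^2+\epsilon}\Big),\quad\lambda=(1,0),\quad c=(1,\ 2L-1),\quad\mu=\big(\tfrac12,\tfrac12\big).$$

*Then Equation (5) holds. Define $\hat v$ by Equations (6) and (7), and choose the rewards so that Equation (4) holds. We have $\operatorname{Var}X=0$ and $\operatorname{Var}Y=(L-1)^2=(1-\frac1L)\frac\epsilon4$. By Equation (8), the errors in the value and in the regret both have size $(1-\frac1L)\Delta_K$, and $L$ can be arbitrarily large.*

### 5.2 Shared Break Points

If both squares use the same list, the two variances nearly cancel for every action of small probability.

**Proposition 2** *Suppose in addition that $(b_w)=(c_w)$ for each tuple $(q,t,s,a)$. Then Proposition 1 and Corollary 1 hold with $\Delta_K$ replaced by*

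$$\min\Big\{\frac{|\mathcal A|\cdot\epsilon}4,\ \sqrt\epsilon\Big\}\sum_{t<K}\gamma^t .$$

**Proof.** Fix a tuple. Between adjacent break points $u<u'$, define $\varphi(z)=(z-u)(u'-z)$. The function $\varphi$ is continuous, and on each interval its slope $u+u'-2z$ is at most $\sqrt\epsilon$ in absolute value. Equation (5) gives $\mathrm EX-\mathrm EY=\pi^t(s,a)$, so

$$|\operatorname{Var}X-\operatorname{Var}Y|=|\varphi(\mathrm EX)-\varphi(\mathrm EY)|\le\sqrt\epsilon\;\pi^t(s,a).$$

Summing over actions gives $|e^t(s)|\le\sqrt\epsilon$. Both claims now follow from Equation (8) as before. ■

## 6. Related Work

Three threads of earlier work bear on this paper. The first concerns the MILP itself. The other two supply the ideas in our proof, all of which are classical.

### 6.1 Minimax Regret in Sampled MDPs

The program and its guarantee are due to Ahmed et al. (2013, 2017). Rigter, Lacerda, and Hawes (2021) also use a piecewise linear approximation for stochastic policies, inside a dynamic programming method. Lutz, Vos, Spaan, and Lukina (2026) give an exact search method for deterministic policies, where no interpolation is needed.

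We know of no published proof of the guarantee other than that of Ahmed et al. The steps of their 2017 proof compare with ours as follows:

- Their Proposition 2 solves for the weights and differentiates to locate the largest interpolation error. We never need its location.
- Their Proposition 3 evaluates the error at that point and compares it with $\epsilon$. We use the variance of a two-point distribution.
- Their Proposition 4 carries error intervals through the products, one time step after another. We need no recursion on errors, because $\hat v$ is itself a value function.

### 6.2 Piecewise Linear Approximation

The interpolation error of a square is well known. Wei (2020, Section B.1.3) treats interpolation error by a critical point argument, and Beach, Burlacu, Bärmann, Hager, and Hildebrand (2022, Proposition 1) record the bound for squares on dyadic grids. Bärmann, Burlacu, Hager, and Kleinert (2023) analyze approximations of a single product by squares, including the one used here.

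Reading approximation weights as probabilities, so that the error for a square becomes a variance, goes back at least to Bernstein (1912). Our variance estimate is the two-point case of Popoviciu's inequality (see Bhatia & Davis, 2000).

### 6.3 Errors in Value Functions

Equation (8) is an instance of the standard expression of a value error as an expected sum of Bellman residuals (Foster & Rakhlin, 2023, Section 6.4), which is related to the simulation lemma of Kearns and Singh (2002). One could therefore also prove the guarantee by quoting that result together with an interpolation bound. The variance reading makes both quotations unnecessary, since a single rewriting of Equation (6) exhibits the residual as a reward and shows its size.

## 7. Conclusions

Every feasible solution of the MILP of Ahmed et al. evaluates its policy exactly, for rewards shifted by differences of two-point variances. This observation proves their quality bound in a few lines and extends it to break points of either sign. It also shows that the constant is best possible in general, and that shared break points give a bound that does not grow with the number of actions.
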